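# Capping the Peak: A Short Proof of Optimal Deterministic Load Shifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Precooling lets a refrigeration system spread a heat load over the periods before it arrives. Shah, John, Freifeld, Chen, and Marden model this as inventory control with a time-invariant, strictly convex, increasing ordering cost, free storage, no initial inventory, and no backlog. Their main theorem states that, for known positive demands, a greedy averaging algorithm returns the optimal orders and that these orders are non-increasing. We give a short proof of the full theorem. One exchange shows that an optimal plan never orders more than a feasible constant rate, and the algorithm's correctness, uniqueness, and monotonicity then follow together by induction. As an application, we derive two bounds for bounded random demands, assuming that the cost has a bounded second derivative and that policies cover the largest possible demand in each period.

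## I. Introduction

Refrigerated goods store cooling, so heat can be removed ahead of the load that makes its removal necessary. Shah et al. [1] observe that compressor work is convex in the heat removed, which makes such *load shifting* worthwhile. They treat stored cooling as inventory, heat removal as an order, and heat load as demand. Later work allows the stored cooling to dissipate [2]; we consider the lossless model.

The main result of [1], their Theorem 1, solves this model when demands are known. The algorithm finds the initial window with the largest average demand, orders that average throughout the window, and restarts. The proof in [1] has four parts: the output is feasible, an optimal plan has no inventory at the end of a window, constant orders are best within a window, and an optimal plan is non-increasing. We replace all four with a single bound on the largest order.

### A. Contributions

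1. First, we prove the main theorem of [1] under its original assumptions (Theorem 1). The proof uses one exchange and an induction. It needs no derivatives, multipliers, sorting, or majorization theory, and no preliminary analysis of the algorithm's output.

2. Second, we apply the theorem to random demands (Corollary 2), under the curvature and worst-case coverage conditions stated in Section IV. This recovers the myopic bound of [1] and gives a sharper bound for a corrected form of its heuristic. The proof of Theorem 1 does not depend on this part.

## II. Inventory System Model

There are $N$ periods. The inventory starts at $x_0=0$ and evolves as $x_{k+1}=x_k+v_k-w_k$, where $v_k\ge 0$ is the order and $w_k$ is the demand. It must remain nonnegative, and an order of size $y$ costs $G(y)$. We keep the hypotheses of [1].

**Assumption 1.** The cost $G:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is increasing and strictly convex, and it vanishes at $0$.

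**Assumption 2.** For some $\Delta\ge0$, each demand $w_k$ has support $[\mu_k-\Delta,\mu_k+\Delta]$, mean $\mu_k>\Delta$, and variance $\sigma_k^2$.

Under Assumption 1, $G$ is strictly increasing, and moving two orders toward each other lowers their total cost:

$$
G(p-\delta)+G(q+\delta)<G(p)+G(q)\qquad\text{if } 0\le q<p \text{ and } 0<\delta<p-q. \tag{1}
$$

To obtain (1), put $\lambda=\delta/(p-q)$ and add the strict convexity inequalities at $(1-\lambda)p+\lambda q$ and $\lambda p+(1-\lambda)q$.

## III. Deterministic Inventory Systems

When $\Delta=0$, the demands $\boldsymbol w=\boldsymbol\mu$ are known and positive. Writing $D_t=w_0+\dots+w_{t-1}$, the problem is

$$
\begin{aligned}
\min_{\boldsymbol v\ge 0}\quad & C(\boldsymbol v)\triangleq\sum_{k=0}^{N-1}G(v_k)\\
\text{s.t.}\quad & v_0+\dots+v_{t-1}\ge D_t,\qquad t\in\{1,\dots,N\}.
\end{aligned}\tag{2}
$$

### A. Literature Review

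The solution of (2) is classical. It goes back to Modigliani and Hohn [3], and Veinott [4] describes it as a taut string; see [5] for a survey. We know of three other short routes to it.

The first certifies the algorithm's output $\boldsymbol u^*$. For smooth costs this is a Karush–Kuhn–Tucker verification [6], and its leanest form is the summation by parts used for majorization inequalities (see, e.g., [7]). One first shows that $\boldsymbol u^*$ is feasible, is non-increasing, and leaves no inventory at the end of each window. One then picks subgradients $g_k$ of $G$ at $u_k^*$, constant on each window, and sets $g_N=0$. A feasible plan $\boldsymbol v$ with inventories $x_k$ satisfies

$$
C(\boldsymbol v)-C(\boldsymbol u^*)\ \ge\ \sum_k g_k(v_k-u_k^*)\ =\ \sum_k (g_k-g_{k+1})\,x_{k+1}\ \ge\ 0,
$$

and uniqueness comes from the equality case.

The second route, taken by Yang and Ulukus [8] for a mirror-image problem in energy harvesting, derives the shape of an optimum. One exchange gives monotonicity, and another shows that the rate changes only at a tight constraint. The constant stretches are then identified with the algorithm's windows.

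The third is closest to ours. For a packet scheduling version of (2), Uysal-Biyikoglu, Prabhakar, and El Gamal [9] establish monotonicity and then compare a competitor with the greedy schedule at their first disagreement. They handle an excess by a transfer to a later period and exclude a deficit by a separate argument.

Our ingredients are also old. The transfer is the standard one from majorization theory [10], and it is sized as in [9]. The idea of settling the peak first appears in Fujishige's lexicographically optimal bases [11] and in the critical intervals of Yao, Demers, and Shenker [12]. What we have not seen elsewhere is the arrangement below: compare an optimum with a *constant* plan, and transfer to the *first* period below that constant. Our summaries of the proofs in [8]–[12] are from memory, and we rely on none of their results.

### B. Optimal Load Shifting

Algorithm 1 is the procedure $\mathrm{LoadShift}(\boldsymbol w,0,0)$ of [1]. The printed version also permits a window reaching a nonexistent demand $w_N$. If that demand is read as zero, such a window is never selected.

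**Theorem 1** ([1, Theorem 1]). *Under Assumptions 1 and 2 with $\Delta=0$, the plan $\boldsymbol u^*=\mathrm{LoadShift}(\boldsymbol\mu)$ is the unique optimal solution of (2), and $u_0^*\ge u_1^*\ge\dots\ge u_{N-1}^*$.*

> **Algorithm 1.** $\mathrm{LoadShift}(\boldsymbol w)$
>
> 1. Set $k\leftarrow0$.
> 2. Let $n$ be the largest maximizer of $(w_k+\dots+w_{k+n-1})/n$ over $n\in\{1,\dots,N-k\}$.
> 3. Set each of $u_k,\dots,u_{k+n-1}$ to this average, and set $k\leftarrow k+n$.
> 4. If $k<N$, go to step 2. Otherwise return $\boldsymbol u$.

*Proof.* First, a minimizer exists. The convex function $G$ is continuous on $(0,\infty)$, with $0\le G(y)\le yG(1)$ for $y\le1$ and $G(y)\ge yG(1)$ for $y\ge1$. Hence the feasible plans costing at most $C(\boldsymbol w)$ form a nonempty compact set on which $C$ is continuous.

We show by induction on $N$ that every minimizer $\boldsymbol v$ equals $\boldsymbol u^*$ and is non-increasing. Let the algorithm's first window have length $n$ and rate

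$$
a=D_n/n=\max_t D_t/t .
$$

Since $ta\ge D_t$ for all $t$, the constant plan $(a,\dots,a)$ is feasible.

Next, we claim that **no order in $\boldsymbol v$ exceeds $a$**. Suppose that $v_i>a$. Some order is below $a$, since otherwise the constant plan would be cheaper; let $v_j$ be the first. Move $\delta=\min\{v_i-a,\ a-v_j\}$ from period $i$ to period $j$. By (1), the cost falls. The new plan is feasible: its orders before period $j$ are still at least $a$, and its cumulative orders through $j$ and through every later period have not decreased. This contradicts optimality.

Last, the first $n$ orders are each at most $a$ and must total at least $D_n=na$. They therefore all equal $a$, as in Algorithm 1, and they leave no inventory. If $n=N$, we are done. Otherwise the remaining orders minimize (2) for the demands $w_n,\dots,w_{N-1}$, on which the algorithm restarts. By induction they form the rest of its output and are non-increasing, and by the claim none of them exceeds $a$. ∎

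The saving comes from using the bound $v_k\le a$ twice: inside the first window it forces the orders, and after the window it gives monotonicity. The output's feasibility needs no check, because the output is shown to be a minimizer. The exchange needs no case distinction, because its feasibility argument is the same for $i<j$ and $i>j$. Thus the proof omits the preliminary facts and subgradients of the first route above, one exchange and the identification step of the second, and the monotonicity lemma and second case of the third.

Compactness is only a convenience. Starting from any feasible plan with an order above $a$, the step in the claim (a transfer, or replacement by the constant plan) lowers the cost and increases the number of orders equal to $a$. After at most $N$ steps no order exceeds $a$, so the plan agrees with $\boldsymbol u^*$ on the first window. Repeating this on the later windows reaches $\boldsymbol u^*$ in finitely many cost-reducing steps, which proves directly that a minimizer exists.

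## IV. Stochastic Inventory Systems

Now let $\Delta\ge0$. A policy $\boldsymbol\pi$ chooses each order from the current inventory, and $J_{\boldsymbol\pi}$ denotes its expected cost from $x_0=0$. We call the policy *admissible* if, almost surely,

$$
x_k+\pi_k(x_k)\ge\mu_k+\Delta\qquad\text{for all }k. \tag{3}
$$

This is the constraint used in the appendix of [1]. For independent demands it is equivalent to almost surely nonnegative inventory. Let $J^*$ be the infimum of $J_{\boldsymbol\pi}$ over admissible policies.

Put $\boldsymbol m=(\mu_0+\Delta,\mu_1,\dots,\mu_{N-1})$ and $\boldsymbol u=\mathrm{LoadShift}(\boldsymbol m)$. A policy *tracks* a plan $\boldsymbol z$ if it orders $\max\{0,y_k-x_k\}$, where

$$
y_k=\sum_{i\le k}z_i-\sum_{i<k}\mu_i .
$$

Tracking $\boldsymbol m$ gives the myopic policy $\boldsymbol\pi^{\rm my}$ of [1]. Let $\boldsymbol\pi^{\rm h}$ be the policy that tracks $\boldsymbol u$.

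**Corollary 2.** *Suppose that Assumptions 1 and 2 hold, that $G$ is twice differentiable with $l\le G''\le L$, and that admissibility is defined by (3). Then $\boldsymbol\pi^{\rm my}$ and $\boldsymbol\pi^{\rm h}$ are admissible, and*

$$
J_{\boldsymbol\pi^{\rm h}}-J^*\le\frac L2V,\qquad
J_{\boldsymbol\pi^{\rm my}}-J^*\ge\frac l2(S_\mu+V)-\frac L2(S_u+V),
$$

*where*

$$
V=\sum_{k=0}^{N-2}\sigma_k^2,\quad M=\frac1N\sum_k m_k,\quad S_\mu=\sum_k(m_k-M)^2,\quad S_u=\sum_k(u_k-M)^2 .
$$

*Proof.* See the Appendix. ∎

The second inequality is the bound of [1, Theorem 2]. The first is the bound of [1, Theorem 3] with the term $\frac L2S_u$ removed, but it concerns a slightly different policy. Algorithm 2 in the arXiv version of [1] fixes the first order at $\mu_0+\Delta$ and shifts only the later loads, and the bound can fail for that policy. For $G(y)=y^2$, $\Delta=0$, and $\boldsymbol\mu=(1,3)$, it costs $10$ against an optimum of $8$, although $S_u=V=0$.

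## V. Example

Take $G(y)=y^2$ and $\boldsymbol w=(2,4,1,1)$. Then $a=3$, $n=2$, and $\boldsymbol u^*=(3,3,1,1)$, which costs $20$.

For the myopic plan $(2,4,1,1)$, which costs $22$, the exchange moves one unit backward from period $1$ to period $0$. For the plan $(5,1,1,1)$, which costs $28$, it moves two units forward from period $0$ to period $1$. Both moves produce $\boldsymbol u^*$. The choice of the first low period matters: sending the two units to period $2$ would give $(3,1,3,1)$, which is infeasible.

## VI. Conclusion

With known demands and a common strictly convex, increasing cost, an optimal plan never orders above the smallest feasible constant rate. This bound fixes the first window and limits all later orders, so the deterministic theorem of [1] follows by induction. The exchange uses the fact that a unit keeps its size when moved between periods, and lossy storage as in [2] would require a different argument.

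## Appendix

### A. Proof of Corollary 2

Taylor's theorem shows that a bounded positive random variable $Y$ satisfies

$$
\frac l2\operatorname{Var}Y\ \le\ \mathbb E\,G(Y)-G(\mathbb EY)\ \le\ \frac L2\operatorname{Var}Y. \tag{4}
$$

First, let $\boldsymbol z\in\{\boldsymbol m,\boldsymbol u\}$. This plan is feasible for the demands $\boldsymbol m$, so $y_k\ge\mu_k+\Delta$ and the tracking policy is admissible. Each $z_k$ is an average of entries of $\boldsymbol m$, so $z_k>\Delta$. By induction on $k$, the policy orders $z_0$ in period $0$ and $z_k+w_{k-1}-\mu_{k-1}>0$ in period $k\ge1$. Applying (4) to each order gives

$$
J_{\boldsymbol\pi^{\rm my}}\ge C(\boldsymbol m)+\frac l2V,\qquad J_{\boldsymbol\pi^{\rm h}}\le C(\boldsymbol u)+\frac L2V. \tag{5}
$$

Next, consider an admissible policy of finite cost. Its orders have finite means $\bar v_k$, because $G$ grows at least linearly. Taking expectations in (3) yields $\sum_{i\le k}\bar v_i\ge\sum_{i\le k}m_i$, so $\bar{\boldsymbol v}$ is feasible for the demands $\boldsymbol m$. Jensen's inequality and Theorem 1 give $J_{\boldsymbol\pi}\ge C(\bar{\boldsymbol v})\ge C(\boldsymbol u)$. Hence $J^*\ge C(\boldsymbol u)$, and (5) proves the first bound.

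Last, $\boldsymbol m$ and $\boldsymbol u$ both have average $M$. Applying (4) to a uniformly chosen entry of each gives

$$
C(\boldsymbol m)\ge NG(M)+\frac l2S_\mu,\qquad C(\boldsymbol u)\le NG(M)+\frac L2S_u .
$$

Substituting these into (5) and using $J^*\le J_{\boldsymbol\pi^{\rm h}}$ proves the second bound. ∎
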